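# A Short Proof of the Regret Bound for Bounded Online Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded Online Gradient Descent (BOGD), due to Zhao, Wang, Wu, Jin and Hoi, limits the size of a kernel classifier by deleting a random support vector and reweighting the others. Its regret bound was derived through a regularized objective and a specially constructed stochastic gradient. We give a direct proof that needs neither. The update is, on average, a convex combination of a gradient step and the origin, and its variance is controlled by the single deleted term. A four-line estimate then gives the bound, with half the sampling term and for a wider range of parameters. The bounds for uniform and nonuniform sampling follow by substitution. Like the original argument, ours takes "projection" to mean the nearest point in the Hilbert norm. The original paper also writes this step as a clipping of weights. We show that the theorem is false under that reading, and prove a corrected bound for it.

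## 1. Introduction

A kernel-based online learner represents its classifier by a weighted set of past examples, called support vectors (Kivinen et al., 2001). This set can grow at every trial, and so can the cost of a prediction. Budget algorithms cap its size, and their analysis has to account for the information that is thrown away.

The first guarantees were mistake bounds for variants of the Perceptron. The Forgetron (Dekel et al., 2005) shrinks the weights and deletes the oldest support vector, while the Randomized Budget Perceptron (Cavallanti et al., 2007) deletes a random one. Sutskever (2009) simplified both analyses by interpreting deletion as $L_2$ regularization and applying a version of the theorem of Zinkevich (2003) for inexact gradients. Wang et al. (2012) also treat budget maintenance as an error in the gradient.

Zhao et al. (2012) introduced BOGD, which allows any convex Lipschitz loss and general deletion probabilities. Further randomized strategies were studied by He & Kwok (2014). The main result on BOGD is Theorem 2 of Zhao et al., and theirs is the only proof of it that we know. It has four steps:

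1. Construct an estimator $\widehat f_t$ of the classifier $f_t$ by solving for $2B$ auxiliary coefficients, where $B$ is the budget.
2. Invoke a stochastic gradient regret inequality for the regularized losses (their Eq. (11), whose derivation is left to the reader).
3. Compute the second moment of $\widehat f_t$.
4. Cancel the resulting multiple of $\|f_t\|^2$ against the regularizer, which restricts the stepsize.

In this paper we bound the distance from the next classifier to the competitor directly. The regularized losses, the estimator $\widehat f_t$ and the quantity $\|f_t\|^2$ never appear, and no regret theorem is quoted. Both of our tools are known. Dividing a surviving term by its survival probability is the device of Horvitz & Thompson (1952). Applying convexity of the distance to a mixture with the initial point is how Fang et al. (2020) analyze primal-stabilized mirror descent, which is the argument closest to ours. Our observation is that the mean BOGD update is such a mixture, and that this is enough to prove the theorem.

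Section 2 states the algorithm and proves Theorems 1–4, numbered as in Zhao et al. Section 3 treats weight clipping and is not needed for those proofs. Section 4 summarizes the results.

## 2. Algorithms and Analysis

Fix examples $(\mathbf x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ for $t\in[T]=\{1,\dots,T\}$. Let $\mathcal H$ be a reproducing kernel Hilbert space with norm $\|\cdot\|$, whose kernel satisfies $\kappa(\mathbf x,\mathbf x)\le1$. Let $\ell:\mathbb R\to\mathbb R$ be convex and $L$-Lipschitz, with subgradient $\ell'$. For the classifier $f_t$ used at trial $t$, write

$$\ell_t(f)=\ell(y_tf(\mathbf x_t)),\qquad g_t=y_t\,\ell'(y_tf_t(\mathbf x_t))\,\kappa(\mathbf x_t,\cdot).$$

These assumptions and the reproducing property give, for all $f\in\mathcal H$,

$$\|g_t\|\le L,\qquad \ell_t(f_t)-\ell_t(f)\le\langle g_t,f_t-f\rangle. \tag{1}$$

The expected regret against a fixed $f$ is $R_T(f)=\mathrm E\sum_{t=1}^T[\ell_t(f_t)-\ell_t(f)]$. Throughout, the stepsize $\eta>0$ and regularization parameter $\lambda\ge0$ satisfy $\lambda\eta<1$, and we put

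$$c=1-\lambda\eta\in(0,1].$$

We begin with the guarantee in the absence of a budget, which will be a special case of Theorem 2.

**Theorem 1.** *If $f_1=0$ and $f_{t+1}=cf_t-\eta g_t$, then every $f\in\mathcal H$ satisfies*

$$R_T(f)\le\frac{\eta^{-1}+\lambda T}{2}\|f\|^2+\frac{\eta L^2T}{2c}.$$

Now fix a budget $B\ge2$. Let $V_T$ be the set of trials at which the classifier has at least $B$ support vectors and $\ell'(y_tf_t(\mathbf x_t))\ne0$. At such a trial, write $f_t=\sum_i\alpha_i^ty_i^t\kappa(\mathbf x_i^t,\cdot)$. BOGD draws an index $I\in[B]$ with probabilities $p_i^t<1$, which may depend on the past, and forms

$$u_t=c\sum_{i\ne I}\frac{\alpha_i^t}{1-p_i^t}\,y_i^t\kappa(\mathbf x_i^t,\cdot)-\eta g_t. \tag{2}$$

This is the vector that is projected in Eq. (7) of Zhao et al., with the values from their Eq. (9) inserted. At all other trials, $u_t=cf_t-\eta g_t$.

The last step is a projection onto a closed convex set $\Omega\subseteq\mathcal H$. Zhao et al. take $\gamma>0$ and use

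$$\Omega(\eta\gamma)=\Big\{\sum_{t=1}^T\alpha_ty_t\kappa(\mathbf x_t,\cdot):\ 0\le\alpha_t\le\gamma\eta\Big\}. \tag{3}$$

We write $\pi_\Omega(u)$ for the point of $\Omega$ nearest to $u$. We use only its standard property that $\|\pi_\Omega(u)-f\|\le\|u-f\|$ for $f\in\Omega$. Their text also projects at trials outside $V_T$, whereas their pseudocode does not. To cover both, we make the projection optional at every trial.

> **Algorithm 1** BOGD (Zhao et al., 2012)
>
> Set $f_1=0$. For $t=1,\dots,T$:
>
> 1. Predict $\operatorname{sgn}f_t(\mathbf x_t)$, observe $y_t$, and compute $g_t$.
> 2. If $t\in V_T$, draw $I$ and define $u_t$ by (2). Otherwise set $u_t=cf_t-\eta g_t$.
> 3. Set $f_{t+1}=\pi_\Omega(u_t)$, or $f_{t+1}=u_t$ if no projection is made.

A nearest point in $\Omega(\eta\gamma)$ may have more than $B$ terms. To keep (2) defined in that case, we set $p_i^t=0$ for $i>B$. The case does not arise when $\Omega$ is $\mathcal H$ or a ball centered at the origin.

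Define $v_t=0$ for $t\notin V_T$, and

$$v_t=\sum_{i=1}^B\frac{p_i^t\,[\alpha_i^t]^2\,\kappa(\mathbf x_i^t,\mathbf x_i^t)}{(1-p_i^t)^2}\qquad\text{for }t\in V_T.$$

**Theorem 2.** *For every $f\in\Omega$, Algorithm 1 satisfies*

$$R_T(f)\le\frac{\eta^{-1}+\lambda T}{2}\|f\|^2+\frac{\eta L^2T}{2c}+\frac{c^2}{2\eta}\,\mathrm E\sum_{t\in V_T}v_t. \tag{4}$$

*In particular, if $\lambda\eta\le1/2$, it satisfies the bound of Zhao et al.:*

$$R_T(f)\le\frac{\eta^{-1}+\lambda T}{2}\|f\|^2+\eta L^2T+\frac{(1-\lambda\eta)^2}{\eta}\,\mathrm E\sum_{t\in V_T}\sum_{i=1}^B\frac{p_i^t[\alpha_i^t]^2}{(1-p_i^t)^2}. \tag{5}$$

*Proof.* Let $\mathrm E_t$ denote expectation given the draws before trial $t$. Term $i$ of (2) survives with probability $1-p_i^t$, so $\mathrm E_tu_t=cf_t-\eta g_t$. Also, $u_t$ is a fixed vector minus the deleted term, and that term has mean squared norm $c^2v_t$. Hence the variance $\mathrm E_t\|u_t-\mathrm E_tu_t\|^2$ is at most $c^2v_t$. Both facts are trivial for $t\notin V_T$. Therefore

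$$\begin{aligned}
\mathrm E_t\|f_{t+1}-f\|^2
&\le\|cf_t-\eta g_t-f\|^2+c^2v_t\\
&=\big\|c\,(f_t-f-\tfrac\eta c g_t)+(1-c)(-f)\big\|^2+c^2v_t\\
&\le c\,\big\|f_t-f-\tfrac\eta c g_t\big\|^2+\lambda\eta\|f\|^2+c^2v_t\\
&\le\|f_t-f\|^2-2\eta\,[\ell_t(f_t)-\ell_t(f)]+\tfrac{\eta^2L^2}{c}+\lambda\eta\|f\|^2+c^2v_t .
\end{aligned}$$

The first line uses $\|f_{t+1}-f\|\le\|u_t-f\|$ and the bias–variance identity. The third is convexity of $\|\cdot\|^2$. The fourth expands the square and uses (1) and $c\le1$.

Take expectations, sum over $t$, and divide by $2\eta$. The distances telescope from $\|f_1-f\|^2=\|f\|^2$, which gives (4). Inequality (5) follows from $2c\ge1$ and $\kappa(\mathbf x,\mathbf x)\le1$. □

Taking $\Omega=\Omega(\eta\gamma)$ gives the original theorem. Taking $\Omega=\mathcal H$ and $B>T$, so that $V_T$ is empty, gives Theorem 1.

We next substitute the two sampling rules of Zhao et al. For Theorems 3 and 4, assume that $\lambda\eta\le1/2$ and that all weights $\alpha_i^t$ lie in $[0,\gamma\eta]$. The second condition holds whenever each iterate is projected onto $\Omega(\eta\gamma)$ and expanded as in (3). Put

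$$\rho=\frac B{B-1},\qquad A(f)=\frac{\eta^{-1}+\lambda T}{2}\|f\|^2+(\rho^2\gamma^2+L^2)\,\eta T.$$

**Uniform Sampling.** The first rule is $p_i^t=1/B$ for $i\in[B]$.

**Theorem 3.** *Under uniform sampling, $R_T(f)\le A(f)$ for every $f\in\Omega$. For $T\ge2$ and $\eta=\lambda=1/\sqrt T$, this bound equals $(\|f\|^2+\rho^2\gamma^2+L^2)\sqrt T$.*

*Proof.* Each inner sum in (5) is at most $\rho^2\gamma^2\eta^2$. □

**Remark.** Suppose that $\ell$ is nonincreasing, $\gamma\ge L$ and $\lambda\eta=1/B$. New weights then lie in $[0,\eta L]$, and old weights never grow because $c/(1-p_i^t)=1$. So the projection onto $\Omega(\eta\gamma)$ never acts, the budget is respected, and (4) applies with $\Omega=\mathcal H$. Since $c^2v_t\le\eta^2L^2$, every $f$ with $\|f\|\le U$ satisfies

$$R_T(f)\le\frac{1+T/B}{2\eta}\,U^2+\frac32\,\eta L^2T .$$

The best choice of $\eta$ gives $UL\sqrt{3T(1+T/B)}$. For $B\le T$ this is $O(ULT/\sqrt B)$, which is Eq. (14) of Zhao et al.

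**Nonuniform Sampling.** The second rule favors the deletion of small terms. For $t\in V_T$ and $i\in[B]$, let

$$w_i=\alpha_i^t\sqrt{\kappa(\mathbf x_i^t,\mathbf x_i^t)},\qquad W=\sum_{i=1}^Bw_i,\qquad p_i^t=1-\frac{(B-1)w_i}{W}.$$

The $p_i^t$ sum to one. The rule is defined only when they lie in $[0,1)$, which we assume. The imbalance of the weights is measured by $H_t=B\sum_{i=1}^Bw_i^2-W^2\ge0$.

**Theorem 4.** *Under nonuniform sampling, every $f\in\Omega$ satisfies*

$$R_T(f)\le A(f)-\frac{(1-\lambda\eta)^2}{\eta(B-1)^2}\,\mathrm E\sum_{t\in V_T}H_t .$$

*Proof.* Since $w_i/(1-p_i^t)=W/(B-1)$ for every $i\in[B]$,

$$0\le v_t=\frac{W^2}{(B-1)^2}=\frac{B\sum_iw_i^2-H_t}{(B-1)^2}\le\rho^2\gamma^2\eta^2-\frac{H_t}{(B-1)^2}.$$

Double the last term of (4), insert this bound, and use $1/2\le c\le1$. □

The hypothesis $\kappa(\mathbf x,\mathbf x')\ge0$ in the original Theorem 4 is not needed. We have placed the sum of the $H_t$ inside an expectation because it is random.

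## 3. Results for Weight Clipping

Eq. (10) of Zhao et al. carries out the projection by replacing each weight $\alpha$ of $u_t$ with $\min(\alpha,\gamma\eta)$. We call the resulting algorithm *clipped BOGD*. Unlike the nearest-point projection onto (3), clipping always keeps the budget and needs no knowledge of future examples. However, it can increase the distance to a competitor in $\Omega(\eta\gamma)$. The standard analysis behind their Eq. (11) requires that this not happen, and so does our proof.

### 3.1. A Counterexample

No other proof can remove this requirement.

**Proposition 5.** *Fix $B\ge2$ and $\gamma\ge1$. Use the hinge loss $\ell(z)=\max(0,1-z)$, a Gaussian kernel, and $\eta=\lambda=1/\sqrt T$. If $\sqrt T>2+4\gamma^2+B\gamma$, then there are examples and a competitor $f\in\Omega(\eta\gamma)$ for which clipped BOGD with uniform sampling violates both (5) and $R_T(f)\le A(f)$.*

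*Proof.* Let every example be $(\mathbf x_0,+1)$, and let $f=\kappa(\mathbf x_0,\cdot)$. Choosing all weights in (3) equal to $1/T\le\gamma\eta$ shows that $f\in\Omega(\eta\gamma)$. This competitor has norm one and zero loss.

The learner has at most $B$ weights, each at most $\gamma\eta$. Thus $f_t(\mathbf x_0)\le B\gamma/\sqrt T$, and

$$R_T(f)\ge T-B\gamma\sqrt T>(2+4\gamma^2)\sqrt T .$$

The right side of (5) is at most $A(f)=(2+\rho^2\gamma^2)\sqrt T$, and $\rho\le2$. □

For example, with $B=2$, $\gamma=1$ and $T=100$, the regret is at least $80$ and the claimed bound is at most $60$. The same numbers refute Theorem 4 for clipped BOGD, since the lower bound does not depend on the sampling rule and the nonuniform rule is defined for any two positive weights. Linear regret at a fixed budget agrees with the known limitations of budget learners (Dekel et al., 2005; Li & Liao, 2022).

### 3.2. A Corrected Bound

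The proof of Theorem 2 also gives the cost of clipping. Write $z_+=\max(z,0)$.

**Theorem 6.** *Let $\ell$ be nonincreasing and $\gamma\ge L$. For every $f\in\mathcal H$, clipped BOGD satisfies (4) with the following term added to its right side:*

$$\gamma\,(\|f\|+B\gamma\eta)\;\mathrm E\sum_{t\in V_T}\sum_{i=1}^B(p_i^t-\lambda\eta)_+ . \tag{6}$$

*Proof.* Every iterate has at most $B$ weights, all in $[0,\gamma\eta]$, so $\|f_{t+1}-f\|\le\|f\|+B\gamma\eta$. Let $d_t=u_t-f_{t+1}$. Expanding $\|(f_{t+1}-f)+d_t\|^2$ and applying the Cauchy–Schwarz inequality gives

$$\|f_{t+1}-f\|^2\le\|u_t-f\|^2+2(\|f\|+B\gamma\eta)\|d_t\|.$$

Only the reweighted terms in (2) can be clipped. Hence $d_t=0$ for $t\notin V_T$, while for $t\in V_T$,

$$\mathrm E_t\|d_t\|\le\sum_{i=1}^B(1-p_i^t)\Big(\frac{c\gamma\eta}{1-p_i^t}-\gamma\eta\Big)_+=\gamma\eta\sum_{i=1}^B(p_i^t-\lambda\eta)_+ .$$

Use these estimates in place of $\|f_{t+1}-f\|\le\|u_t-f\|$ in the proof of Theorem 2. □

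The term (6) vanishes if all $p_i^t\le\lambda\eta$. In the example of Proposition 5 with $\gamma=1$ and $B$ fixed, both (6) and the regret equal $(1+o(1))T$, while the right side of (4) is $O(\sqrt T)$. So (6) cannot be multiplied by any constant smaller than one.

## 4. Conclusions

The regret bound for BOGD follows from the mean and variance of one update, together with one use of the convexity of the squared norm. This argument covers any closed convex domain, halves the sampling term, and extends the range $\lambda\eta\le1/2$ to $\lambda\eta<1$. If the projection is replaced by weight clipping, the original bound can fail, and the same argument supplies a correction term.
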